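\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{definition}{Definition}
\newcommand{\tp}{{}^t\!}

\title{A short proof of the projection theorem\\ for copulas defined from matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Amblard, Girard and Menneteau:
projection on a finite orthonormal tensor product family containing the constant function
preserves copula densities if and only if the kernel of the family is non-negative.
Both implications are read from one identity, with no regularity assumption on the family.
The argument also fills a gap in the original proof of necessity.
\end{abstract}

\section{Introduction}

A copula density is the joint density of two random variables that are each uniform on $[0,1]$.
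A classical way to approximate such a density is to truncate its expansion in a tensor product
of orthonormal functions, see for instance~\cite{NP}. When the first function is constant,
truncation keeps the margins uniform, but it may create negative values. For polynomial
expansions, sufficient conditions on the coefficients which rule this out are given
in~\cite{KNP}, Section~2.5.

Amblard, Girard and Menneteau~\cite{AGM} introduced a family of copulas parametrized by a matrix,
which extends the Farlie-Gumbel-Morgenstern (FGM) family. Their Theorem~1 describes the
orthonormal systems for which truncation preserves \emph{every} square integrable copula density.
The condition is that the kernel $q$ of the system be non-negative. Their proof, the only one
we know of, rests on their Lemma~3. Sufficiency is obtained by writing the projection of $c$ as
the product of copula densities $q\star c\star q$. Necessity is obtained by projecting $q$ itself.
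This last step is incomplete, because $q$ is a copula density only when the desired conclusion
already holds.\\

\noindent In this note, the two implications are treated together. If $(U,V)$ has density $c$,
the projection of $c$ at the point $(u,v)$ is
$$
{\mathbb E}\big(q(u,U)\,q(v,V)\big).
$$
This expectation is non-negative when $q$ is, and it tends to $q(u,v)$ when $V$ approaches $U$.
The formula is the identity of~\cite{AGM}, Lemma~3(i), in probabilistic form, so the idea behind
sufficiency is theirs. To let $V$ approach $U$, we use the checkerboard approximations
of~\cite{LMST,LMT}. Our contribution is to notice that the same identity then gives necessity.
The resulting proof needs no preliminary lemma, no algebra of the $\star$ product and no
completion of the system into a basis. Its only approximation tool is the density of dyadic step
functions in $L_2([0,1])$.

Notation is fixed in Section~\ref{secdef} and the theorem is stated in Section~\ref{secapp}.
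The examples of Section~\ref{secex} explain the choice of test densities, and
Section~\ref{seconcl} concludes. The proofs are in the Appendix.

\section{The family of copulas}
\label{secdef}

We keep the notation of~\cite{AGM}. Fix $p\geq 2$, let $I_p$ be the $p\times p$ identity matrix
and let $e_1$ be its first column. The usual scalar products of $L_2([0,1])$ and $L_2([0,1]^2)$
are both written $\langle\cdot,\cdot\rangle$, and $(f\otimes g)(u,v)=f(u)g(v)$.
The set of copula densities in $L_2([0,1]^2)$ is denoted by ${\mathcal D}$.

\begin{definition}[\cite{AGM}]
\label{def1}
Let $\phi=\tp(\phi_1,\dots,\phi_p):[0,1]\to{\mathbb R}^p$ have orthonormal components in
$L_2([0,1])$, with $\phi_1\equiv 1$. A matrix $A\in{\mathbb R}^{p\times p}$ belongs to
${\mathcal A}_\phi$ when
$$
Ae_1=\tp Ae_1=e_1\quad\mbox{and}\quad \tp\phi(u)A\phi(v)\geq 0\ \mbox{ for all }(u,v)\in[0,1]^2.
$$
The functions $(u,v)\mapsto\tp\phi(u)A\phi(v)$ with $A\in{\mathcal A}_\phi$ form the set
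${\mathcal C}_\phi$.
\end{definition}
For $c\in L_2([0,1]^2)$, put
\begin{equation}
\label{defP}
T_\phi(c)=\int_0^1\!\!\int_0^1 c(x,y)\,\phi(x)\,\tp\phi(y)\,dxdy,
\qquad
P_\phi(c)(u,v)=\tp\phi(u)\,T_\phi(c)\,\phi(v).
\end{equation}
The kernel of $\phi$ is $q(u,v)=\tp\phi(u)\phi(v)$, and we write $q_u=q(u,\cdot)$.
For every $u$, the function $q_u$ is a linear combination of the $\phi_i$, so it lies in
$L_2([0,1])$. By definition, $I_p\in{\mathcal A}_\phi$ means that $q\geq 0$.
As in Definition~\ref{def1}, inequalities between functions are meant at every point.

\section{Approximation properties}
\label{secapp}

The following statement is Theorem~1 of~\cite{AGM}, with the quantifier on $c$ written out.

\begin{theo}
\label{main}
Let $\phi$ be as in Definition~\ref{def1}.
\begin{itemize}
\item[(i)] $P_\phi$ is the orthogonal projection of $L_2([0,1]^2)$ onto the span of
$\{\phi_i\otimes\phi_j\}_{1\leq i,j\leq p}$.
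\item[(ii)] $P_\phi(c)$ is a copula density belonging to ${\mathcal C}_\phi$ for every
$c\in{\mathcal D}$ if and only if $I_p\in{\mathcal A}_\phi$.
\end{itemize}
\end{theo}
In~\cite{AGM}, Proposition~9, $P_\phi$ is also described as orthogonal for the bilinear form
$\iint c_1(u,v)c_2(v,u)\,dudv$, by means of the $\star$ product and trace formulas.
This orthogonality follows from~(i), since the span of the $\phi_i\otimes\phi_j$ is unchanged
when the two variables are exchanged.

The proof of sufficiency uses only the margins of $c$. It therefore covers copulas which have
no density, whose coefficients ${\mathbb E}(\phi_i(U)\phi_j(V))$ are studied in~\cite{KNO}:

\begin{coro}
\label{coro}
If $I_p\in{\mathcal A}_\phi$, then ${\mathbb E}(\phi(U)\,\tp\phi(V))\in{\mathcal A}_\phi$ for
every pair $(U,V)$ of standard uniform random variables.
\end{coro}

\section{Examples}
\label{secex}

The first example shows why necessity cannot be deduced from $P_\phi(q)=q$ alone.

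\begin{ex}
For the FGM family, $\phi(x)=\tp(1,\sqrt3(1-2x))$ and $q(u,v)=1+3(1-2u)(1-2v)$.
This kernel is negative near $(0,1)$, so a hypothesis on the elements of ${\mathcal D}$ cannot be
applied to it. Nor can ${\mathcal D}$ be replaced in Theorem~\ref{main}(ii) by the whole of
$L_2([0,1]^2)$, as a literal reading of~\cite{AGM}, Lemma~3(ii), would suggest, or even by the
signed functions with uniform margins. Indeed, whatever $\phi$ is, the function
$1+\theta\,\phi_2\otimes\phi_2$ has uniform margins and is fixed by $P_\phi$. It takes negative
values for large $\theta$, since $\phi_2$ changes sign.
\end{ex}

The proof in the Appendix tests $P_\phi$ on one sequence of bounded densities, which does not
depend on $\phi$. The second example shows that no finite list could play this role.

\begin{ex}
Let $d_1,\dots,d_m\in{\mathcal D}$ and $f_k(x)=\sqrt2\cos(\pi kx)$ for $k\geq1$. By Bessel's
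inequality, there is a $k$ such that $\theta_j=\langle d_j,f_k\otimes f_k\rangle$ satisfies
$|\theta_j|\leq 1/2$ for $j=1,\dots,m$. With $\phi=\tp(1,f_k)$, all the projections
$P_\phi(d_j)=1+\theta_j\,f_k\otimes f_k$ belong to ${\mathcal C}_\phi$.
Yet $q(0,1/k)=-1$, so that $I_2\notin{\mathcal A}_\phi$.
\end{ex}

\section{Conclusion}
\label{seconcl}

The matrix $I_p$ is the value of ${\mathbb E}(\phi(U)\,\tp\phi(V))$ at $V=U$.
Theorem~\ref{main} thus says that perfect positive dependence is the decisive case:
if its projection is non-negative, so are all the others. This case has no density,
but checkerboard densities come close enough to it to detect any negative value of $q$.

\section{Appendix}

\paragraph{Proof of Theorem~\ref{main}.}

(i) The functions $\phi_i\otimes\phi_j$ are orthonormal by Fubini's theorem,
and~(\ref{defP}) reads
$P_\phi(c)=\sum_{i,j}\langle c,\phi_i\otimes\phi_j\rangle\,\phi_i\otimes\phi_j$.\\

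\noindent (ii) Let $(U,V)$ have density $c\in{\mathcal D}$, so that
$T_\phi(c)={\mathbb E}(\phi(U)\,\tp\phi(V))$. Since $\phi_1\equiv1$ and $\phi$ is orthonormal,
\begin{equation}
\label{margins}
T_\phi(c)e_1={\mathbb E}\,\phi(U)=\int_0^1\phi(x)dx=e_1,
\quad\mbox{and likewise}\quad \tp T_\phi(c)e_1=e_1.
\end{equation}
Integrating $P_\phi(c)$ in either variable therefore gives $1$. Hence $P_\phi(c)$ is a copula
density in ${\mathcal C}_\phi$ exactly when it is non-negative. Now, by linearity of the
expectation,
\begin{equation}
\label{key}
P_\phi(c)(u,v)={\mathbb E}\big(q_u(U)\,q_v(V)\big)\quad\mbox{for all }(u,v)\in[0,1]^2,
\end{equation}
so $q\geq0$ implies $P_\phi(c)\geq0$.

Conversely, assume that $P_\phi(c)\geq0$ for all $c\in{\mathcal D}$. Partition $[0,1]$ into $2^n$
intervals $J$ of equal length, and let
$c_n=2^n\sum_J{\mathbb I}_J\otimes{\mathbb I}_J\in{\mathcal D}$, where ${\mathbb I}_J$ is the
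indicator of $J$. The map $E_nf=2^n\sum_J\langle f,{\mathbb I}_J\rangle{\mathbb I}_J$ is the
orthogonal projection onto the span of the ${\mathbb I}_J$. These spans increase with $n$ and
their union is dense in $L_2([0,1])$, so $E_nf\to f$ in $L_2([0,1])$ for every $f$.
For each $(u,v)\in[0,1]^2$, identity~(\ref{key}) then gives
$$
0\leq P_\phi(c_n)(u,v)=\langle E_nq_u,q_v\rangle
\;\xrightarrow[n\to\infty]{}\;
\langle q_u,q_v\rangle=q(u,v),
$$
where the last equality is the orthonormality of $\phi$. Thus $q\geq0$, that is,
$I_p\in{\mathcal A}_\phi$. \hfill $\Box$

\paragraph{Proof of Corollary~\ref{coro}.}

The matrix $A={\mathbb E}(\phi(U)\,\tp\phi(V))$ is well defined by the Cauchy-Schwarz inequality.
As in~(\ref{margins}), $Ae_1=\tp Ae_1=e_1$. As in~(\ref{key}),
$\tp\phi(u)A\phi(v)={\mathbb E}(q_u(U)q_v(V))\geq0$ for all $(u,v)\in[0,1]^2$. \hfill $\Box$

\begin{thebibliography}{9}

\bibitem{AGM} Amblard, C., Girard, S. and Menneteau, L., 2013.
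Bivariate copulas defined from matrices. {\tt arXiv:1310.5560}.
(Numbering and comments refer to the arXiv text.)

\bibitem{KNO} Kossumov, A., Ne\v{s}lehov\'a, J. G. and Omelka, M., 2026.
Characterization of copulas by basis coefficients. {\tt arXiv:2612.13516}.

\bibitem{KNP} Koudou, A. E., Ngounou Bakam, Y. I. and Pommeret, D., 2026.
Lancaster copulas. {\tt arXiv:2607.01558}.

\bibitem{LMST} Li, X., Mikusi\'nski, P., Sherwood, H. and Taylor, M. D., 1997.
On approximation of copulas. In: Bene\v{s}, V. and \v{S}t\v{e}p\'an, J. (eds),
{\em Distributions with given marginals and moment problems}. Kluwer, Dordrecht.

\bibitem{LMT} Li, X., Mikusi\'nski, P. and Taylor, M. D., 1998.
Strong approximation of copulas.
{\em Journal of Mathematical Analysis and Applications}, {\bf 225}, 608--623.

\bibitem{NP} Ngounou Bakam, Y. I. and Pommeret, D., 2020.
Nonparametric estimation of copulas and copula densities by orthogonal projections.
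{\tt arXiv:2010.15351}.

\end{thebibliography}

\end{document}
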